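# Optimal Certified Accuracy Against Feature and Structure Poisoning in Large-Degree Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoning certificate bounds the robust accuracy of one model from below. It does not say how much the best model could certify. We compute this optimum, over all learners, for binary node classification in the contextual stochastic block model. We assume a constant fraction of labels, polynomially growing feature dimension, and average degree $\Delta\to\infty$ with $\Delta=n^{o(1)}$, at a constant signal-to-noise ratio.

For $\ell_p$-bounded feature poisoning and backdoors, we further assume that the verified labeled nodes either far outnumber the dimension or are the only verified nodes. Outside critical windows, the optimum is then a staircase in the normalized budget $\varepsilon$: unverified features are fully usable up to distance $\lfloor 2\log(1/\varepsilon)/\log\Delta\rfloor$ from the target and useless beyond it. For structure poisoning with dimension $o(n)$, we find the optimum for global budgets and for per-node budgets above a constant. A constant number of edge flips per node already makes a one-hop network optimal. Explicit message-passing networks and certificates attain all these limits.

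## 1 Introduction

Gosch et al. (2025) introduced QPCert, a white-box certificate for Graph Neural Networks (GNNs) against poisoning of node features. They used it to study how the graph affects worst-case robustness. On the Contextual Stochastic Block Model (CSBM), they observed that GNNs certify more than an MLP, and that added connectivity helps against weak attacks but hurts against strong ones. They left structure poisoning open. Gosch et al. (2026) have since given a partition-based certificate for it.

These findings concern particular certificates. A low certified accuracy may come from a loose relaxation, from a poor architecture, or from the data. Separating these causes requires the best accuracy that *any* learner can certify. To our knowledge, this quantity has not been determined in any model of node classification with informative edges.

We determine it in the large-degree CSBM specified in Sec. 2. Table 1 summarizes the outcome.

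**Table 1.** What an optimal certified learner uses. Here $\lambda\asymp\Delta^{-1/2}$ is the correlation between adjacent labels. The feature rows are for $p=2$.

| Attack | Budget | Optimal use of the data | Theorem |
|---|---|---|---|
| Features | $\lambda^{\ell+1}\ll\varepsilon\ll\lambda^\ell$ | Unverified features within $\ell$ hops, verified data at any depth | 4.1(a) |
| Features | $\varepsilon$ constant | No unverified features except the target's | 4.1(b) |
| Features | $\varepsilon\asymp\lambda$ | Isotonic messages from unverified neighbors | 4.1(c) |
| Edges | $k$ in total | Deep propagation, clipped at the last hop | 4.2 |
| Edges | $k\ge k_0$ per node | One clipped hop | 4.2 |

Our **contributions** in this model are:

**(i)** We compute the optimal certified accuracy under feature poisoning and backdoors for the budgets in Theorem 4.1. The formula also gives the exact value of verified training data.

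**(ii)** We compute the optimum under structure poisoning (Theorem 4.2). Clean accuracy can be arbitrarily close to $1$ while no learner certifies much more than $1/2$ against a constant number of flips per node.

**(iii)** We prove an erasure lemma for dependent features (Lemma 4.4). Shifts of order $\lambda^j$ at distance $j$ make the shifted features exactly uninformative about the target.

**Notation.** $Z$ is standard normal with distribution function $\Phi$. We write $A\ll B$ for $A/B\to0$, $\Rightarrow$ for convergence in law, and w.h.p. for "with probability $1-o(1)$". The exponent dual to $p$ is $p^*$. In a rooted tree, $|v|$ is the depth of $v$, $v\wedge w$ is the deepest common ancestor, and $T_v$ is the subtree at $v$. The *field* of a random sign $y$ is the number $H$ with $\mathbb Ey=\tanh H$.

## 2 Preliminaries

There are $n$ nodes with independent uniform labels $y_i\in\{\pm1\}$. Given the labels, each pair is an edge independently with probability $\Delta(1+\lambda y_iy_j)/n$. The features are
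$$\mathbf x_i=y_i\boldsymbol\mu+\boldsymbol\xi_i,\qquad \boldsymbol\mu\sim\mathcal N(0,a^2\mathbf I_d/d),\qquad \boldsymbol\xi_i\sim\mathcal N(0,\mathbf I_d),$$
where the Gaussian vectors are independent of each other and of the labels and edges (Deshpande et al., 2018). Throughout, $a>0$ is fixed, $\lambda>0$, $n\to\infty$, and
$$\Delta\to\infty,\qquad \Delta=n^{o(1)},\qquad \Delta\lambda^2\to\nu\in(0,\infty),\qquad d=n^{\Theta(1)}.\tag{1}$$
A fixed set of $(\kappa+o(1))n$ nodes is labeled, with $\kappa\in(0,1)$. The target $t$ is a fixed unlabeled node.

**Perturbation Model.** The adversary knows the target, all labels and $\boldsymbol\mu$. It changes no label.

In *feature poisoning*, a fixed set of nodes is verified (Charikar et al., 2017; Gosch et al., 2025). Every other feature vector may move by $\delta$ in $\ell_p$-norm, where $p\in[1,\infty]$. The target is unverified, so backdoors are included. The fraction of unlabeled nodes that are unverified tends to $\pi\in[0,1]$. The set $W$ of verified labeled nodes satisfies $|W|/d\to\alpha\in[0,\infty]$. We put
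$$\varepsilon=\delta d^{1/2-1/p},\qquad b=\frac{\alpha a^4}{1+\alpha a^2},\qquad \omega=\begin{cases}1,&p=2,\\ \sqrt{\log d},&p\ne2,\end{cases}$$
with $b=a^2$ when $\alpha=\infty$.

In *structure poisoning*, the adversary flips node pairs between edge and non-edge. A *global* budget allows $k$ flips in total. A *local* budget allows $k$ flips at each node. Here we assume $d=o(n)$ and regard all features as verified, so $b=a^2$.

**Learning Setup.** A learner is any possibly randomized rule that predicts $y_t$ from the poisoned graph, its features and the given labels. It knows the parameters and the node sets, but not $\boldsymbol\mu$. Define
$$\mathrm{Acc}^*=\sup_{\text{learners}}\mathbb P(\text{the prediction is }y_t\text{ for every admissible poisoning}).$$
No sound sample-wise certificate has a larger expected certified accuracy.

**State Evolution.** Let $f(q)=\mathbb E\tanh(q+\sqrt qZ)$ and
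$$F_0(q)=\nu\big[\kappa+(1-\kappa)\big((1-\pi)f(b+q)+\pi f(q)\big)\big],\qquad F_1(q)=\nu\big[\kappa+(1-\kappa)f(b+q)\big].$$
These maps describe one hop of propagation without and with unverified features. Each has a unique fixed point, which attracts every $q\ge0$ (App. A). Let $q_0$ be the fixed point of $F_0$, let $q_{\ell+1}=F_1(q_\ell)$, and let $q_\infty$ be the fixed point of $F_1$.

## 3 Horizon Networks and Their Certificates

**Training.** Let $\mathbf u$ be the unit vector in the direction of $\sum_{i\in W}y_i\mathbf x_i$, and put $z_i=\langle\mathbf u,\mathbf x_i\rangle$. If $b=0$, features are ignored. The adversary cannot affect $\mathbf u$.

**Propagation.** A *horizon network* has a depth $r$ and a horizon $\ell\le r$. It starts with zero messages and runs $r$ rounds of belief propagation:
$$H_{i\to j}=\sum_{v\sim i,\ v\ne j}\operatorname{artanh}(\lambda m_{v\to i}),\qquad m_{i\to j}\leftarrow\begin{cases}y_i,&i\text{ labeled},\\ \tanh(\chi_i\sqrt b\,z_i+H_{i\to j}),&\text{otherwise}.\end{cases}$$
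For verified nodes $\chi_i=1$. For unverified nodes, $\chi_i=1$ in the last $\ell$ rounds and $\chi_i=0$ before. The prediction is the sign of
$$L_t=wz_t+\lambda\sum_{j\sim t}\psi_j,\tag{2}$$
where a zero logit counts as an error. By default, $w=\sqrt b$ and $\psi_j=m_{j\to t}$.

**Robust Readouts.** We use two other choices of $\psi_j$. The *clipped* readout clips $m_{j\to t}$ to $[-\tau,\tau]$. For the *isotonic* readout, fix $\theta>0$, put $s=\sqrt b$, and let $\rho_H$ be the density of $sy+Z$ when $y$ has field $H$. Let $\psi_H$ be the projection in $L^2(\rho_H)$ of
$$g_H(z)=(1+\theta s)\tanh(H+sz)-\theta z$$
onto the nondecreasing functions, and put $D_\theta(H)=\int\psi_H^2\rho_H$. This readout uses horizon $0$, but each unverified unlabeled neighbor sends $\psi_j=\psi_{H_{j\to t}}(z_j)$.

**Proposition 3.1 (Certificates).** *The following hold on every graph.*

1. *Under feature poisoning, the prediction is always $y$ if and only if $yL_t>0$ after every unverified $z_i$ is replaced by $z_i-y\delta\|\mathbf u\|_{p^*}$.*
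2. *With $r=1$ and the clipped readout, a local budget $k$ changes $L_t$ by at most $k\lambda\tau$.*
3. *With the clipped readout, a global budget $k$ changes $L_t$ by at most $k(\lambda\tau+2\Omega\operatorname{artanh}\lambda)$. Here $\Omega$ is the maximum over $v$ of $\sum\lambda^{\mathrm{length}}$, summed over non-backtracking walks from $t$ to $v$ of lengths $1,\dots,r$.*

The proof is in App. B. The feature certificate is exact and needs only two additional forward passes.

## 4 Optimality Results

**Theorem 4.1 (Feature poisoning and backdoors).** *Assume (1), and assume that either $\alpha=\infty$ or no unlabeled node is verified. Then $\mathrm{Acc}^*\to\Phi(\sqrt Q)$ in each of the following cases.*

*(a) If $\omega\lambda^{\ell+1}\ll\varepsilon\ll\lambda^\ell/\omega$ for an integer $\ell\ge0$, then*
$$Q=b+q_\ell.$$
*This also holds with $\ell=\infty$ if $\varepsilon\ll\lambda^j/\omega$ for every $j$ and $\varepsilon\ge d^{-1/2+\eta}$ for some fixed $\eta>0$.*

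*(b) If $p=2$ and $\varepsilon\to\varepsilon_0\in(0,\infty]$, then $Q=(\sqrt b-\varepsilon_0)_+^2+q_0$.*

*(c) If $p=2$ and $\varepsilon/\lambda\to\theta\in(0,\infty)$, then*
$$Q=b+\nu\Big[\kappa+(1-\kappa)\Big((1-\pi)f(b+q_0)+\pi\,\mathbb ED_\theta(q_0+\sqrt{q_0}Z)\Big)\Big].$$

If $\pi b>0$, then $q_0<q_1<\cdots$, so every step of the staircase is strict.

**Theorem 4.2 (Structure poisoning).** *Assume (1), $d=o(n)$, and $k/(\Delta\lambda)\to\theta\in[0,\infty]$. There is a constant $k_0(\nu)$ for which the following holds. Put*
$$\sigma=\begin{cases}a^2+q_\infty&\text{for a global budget }k,\\ a^2&\text{for a local budget }k\ge k_0(\nu).\end{cases}$$
*Let $M$ equal $1$ with probability $\kappa$ and $|\tanh(\sigma+\sqrt\sigma Z)|$ otherwise. Let $\tau\in[0,1]$ solve $\mathbb E(M-\tau)_+=\min\{\theta,\mathbb EM\}$. Then*
$$\mathrm{Acc}^*\to\Phi\Big(\sqrt{a^2+\nu\,\mathbb E\min\{M,\tau\}^2}\Big).$$

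In both theorems, horizon networks attain the limit as their certified accuracy (App. B). The converses are proved in App. D and E. The global budget $k=0$ gives the clean optimum $\Phi(\sqrt{a^2+q_\infty})$.

**Corollary 4.3.** *For every $\eta>0$ there are $\nu,\kappa,a$ and a constant local budget for which, under the assumptions of Theorem 4.2, the limiting clean optimum is at least $1-\eta$ and $\lim\mathrm{Acc}^*\le\frac12+\eta$.*

*Proof.* Choose $Q>0$ with $\Phi(\sqrt Q)\ge1-\eta$, and then $\nu$ with $\nu f(Q)\ge Q$. This gives $q_\infty\ge Q$ for all $\kappa$ and $a$. With $k=k_0(\nu)$, the quantity under the root in Theorem 4.2 is at most $a^2+\nu(\kappa+f(a^2))$. Take $\kappa$ and $a$ small. ∎

### 4.1 Attacks That Work Against Every Learner

Each converse constructs an attack after which the data depend on $y_t$ only through a simple statistic. The attacks do not depend on the learner.

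**Erasing the Training Signal.** The adversary shifts the unverified training data by a small multiple of the signed features near $t$. These data then describe a nearby mean vector that carries no additional information about the target. This is why $b$ replaces $a^2$, however many unverified labels are available.

**Erasing Distant Features.** A node at distance $j$ has correlation $\lambda^j$ with the target. Cancelling this correlation node by node is not enough, because the features are dependent and each shift changes what the other features reveal. The next lemma controls this feedback.

An *Ising measure* on a tree is a law proportional to $\prod_{v\sim w}(1+\lambda y_vy_w)\prod_ve^{h_vy_v}$. An infinite $h_v$ pins the label of $v$.

**Lemma 4.4 (Erasure).** *Consider a rooted tree of height at most $r$ with at most $2\Delta$ children per node, where $\lambda\le\frac12$ and $\Delta\lambda^2\le\bar\nu$. Let $P,P'$ be Ising measures on it with arbitrary external fields at the root. Suppose every other node $v$ is either pinned to the same value in both, or has finite external fields with $|h_v-h'_v|\le A_0\lambda^{|v|}$. For a set $E$ of unpinned non-root nodes, let $z_v=sy_v+Z_v$, where $0\le s\le\bar s$ and the $Z_v$ are independent standard normals. Then the laws of $(z_v)_{v\in E}$ under $P$ and $P'$ have a coupling such that, almost surely,*
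$$|z_v-z'_v|\le C(r,\bar\nu,\bar s,A_0)\,\lambda^{|v|}\qquad\text{for all }v\in E.$$

**Erasing the Second Hop.** The target shifts the field of a neighbor by about $\lambda$, and so does each other edge of that neighbor. A constant number of rewirings per neighbor can therefore hide everything that its other edges reveal about $y_t$. App. E turns this into an exact coupling.

## 5 Discussion

**Does Connectivity Hurt?** At fixed $\lambda$, increasing $\Delta$ cannot lower the optimum under feature poisoning, since a learner can delete edges at random. A decrease in such an experiment must come from the learner or its certificate. At fixed $\nu$, and hence fixed clean accuracy, the situation differs. The horizon is $\lfloor2\log(1/\varepsilon)/\log\Delta\rfloor$, so spreading the same information over more and weaker edges makes less of it certifiable.

**What Follows for Architectures?** The optimal networks propagate labels and verified features arbitrarily far, but unverified features only up to the horizon. Under local edge budgets $k\ge k_0$, depth gives no advantage. Under either edge budget, $\theta\ge\mathbb EM$ leaves no advantage over a classifier that ignores the graph.

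**What Is Not Covered?** The results are asymptotic and do not cover constant degree. The constants $C$ and $k_0$ are large. The following cases remain open:

- The windows $\varepsilon\asymp\lambda^\ell$ for $\ell\ge2$, and the logarithmically wider windows for $p\ne2$.
- Feature budgets $\varepsilon\le d^{-1/2+o(1)}$ and local edge budgets below $k_0$.
- Finite $\alpha$ together with verified unlabeled nodes.

Our limits are sample-wise, so the attack may depend on the target. They do not say that a single poisoned graph harms all targets.

## 6 Related Work

**Poisoning Certificates.** Besides the two certificates discussed in Sec. 1, there are exact methods for label poisoning of wide networks (Sabanayagam et al., 2025; Mohgaonkar et al., 2026) and mixed-integer encodings of training (Sosnin et al., 2026). These analyze a given learner. Hanneke et al. (2022) and Chornomaz et al. (2025) obtain optimal rates over all learners when a fraction of an i.i.d. sample is replaced. Local edge budgets appear in the test-time certificates of Bojchevski and Günnemann (2019).

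**Inference in Block Models.** Our reduction to trees follows Mossel et al. (2015). The Gaussian state evolution and its concavity are known in the clean setting (Mossel and Xu, 2016; Deshpande et al., 2017). Baranwal et al. (2023) derive locally optimal message passing without an adversary. Gosch et al. (2023) use the CSBM to study whether edge perturbations preserve a node's class. Ding et al. (2021) and Liu and Moitra (2022) show that recovery on average over nodes survives substantial corruption, in contrast to Corollary 4.3.

**Limits of Robust Inference.** The closest ideas are those of Tsipras et al. (2019), who show that small perturbations neutralize weakly correlated independent features, and Hopkins and Li (2024), who hide the root of a broadcast tree by corrupting few leaves. Lemma 4.4 treats dependent features under bounded shifts and identifies the depth at which erasure becomes possible. The term $(\sqrt b-\varepsilon_0)_+$ is the known Gaussian test-time answer (Bhagoji et al., 2019). Our clipped and isotonic readouts follow the least-favorable-distribution approach of Huber (1965). The sequential quantile coupling is that of Rosenblatt (1952) and Knothe (1957).

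## 7 Conclusion

In the large-degree CSBM and the regimes above, the best certified accuracy has an explicit form. Under feature poisoning, verified labels set the usable feature strength and the budget sets the usable depth. Under structure poisoning, clipped aggregation is optimal, and a large enough constant local budget restricts it to one hop. Extending these limits to constant degree is the main open problem.

## References

- Baranwal, Fountoulakis, Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.
- Barlow, Bartholomew, Bremner, Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.
- Bhagoji, Cullina, Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- Bojchevski, Günnemann. Certifiable robustness to graph perturbations. NeurIPS, 2019.
- Charikar, Steinhardt, Valiant. Learning from untrusted data. STOC, 2017.
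- Chornomaz, Koren, Moran, Waknine. Agnostic learning under targeted poisoning: optimal rates and the role of randomness. arXiv:2506.03075, 2025.
- Deshpande, Abbe, Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.
- Deshpande, Sen, Montanari, Mossel. Contextual stochastic block models. NeurIPS, 2018.
- Ding, d'Orsi, Nasser, Steurer. Robust recovery for stochastic block models. FOCS, 2021.
- Gosch, Chen, Scholten, Günnemann. Certifying graph neural networks against label and structure poisoning. ICML, 2026. arXiv:2611.03350.
- Gosch, Sabanayagam, Ghoshdastidar, Günnemann. Provable robustness of (graph) neural networks against data poisoning and backdoor attacks. TMLR, 2025. arXiv:2407.10867.
- Gosch, Sturm, Geisler, Günnemann. Revisiting robustness in graph machine learning. ICLR, 2023.
- Hanneke, Karbasi, Mahmoody, Mehalel, Moran. On optimal learning under targeted data poisoning. NeurIPS, 2022.
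- Hopkins, Li. Adversarially-robust inference on trees via belief propagation. COLT, 2024.
- Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
- Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.
- Liu, Moitra. Minimax rates for robust community detection. FOCS, 2022.
- Mohgaonkar, Gosch, Sabanayagam, Ghoshdastidar, Günnemann. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- Mossel, Neeman, Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
- Mossel, Xu. Local algorithms for block models with side information. ITCS, 2016.
- Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
- Sabanayagam, Gosch, Günnemann, Ghoshdastidar. Exact certification of (graph) neural networks against label poisoning. ICLR, 2025.
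- Sosnin, Knapp, Kennedy, Collyer, Tsay. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944, 2026.
- Tsipras, Santurkar, Engstrom, Turner, Madry. Robustness may be at odds with accuracy. ICLR, 2019.

## A Tools

**Fixed Points.** If $H\sim\mathcal N(q,q)$, then $\mathbb E[\operatorname{sgn}H\mid|H|]=\tanh|H|$. Hence $f(q)=\mathbb E\tanh^2H$. Gaussian integration by parts and the same identity give
$$f'(q)=\mathbb E[\operatorname{sech}^2H\,(1-\tanh H)]=\mathbb E\operatorname{sech}^4H.$$
Since $|H|=\sqrt q\,|\sqrt q+Z|$ increases stochastically with $q$, the function $f$ is strictly increasing and concave. Thus $F_0$ and $F_1$ are bounded, increasing, concave and positive at $0$. Each has a unique fixed point, to which its iterates converge monotonically.

**Local Structure.** The *broadcast tree* gives each node $\mathrm{Poi}(\Delta)$ children. A child keeps its parent's label with probability $(1+\lambda)/2$. Its type (labeled or not, verified or not) is drawn independently with the proportions of the graph.

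**Lemma A.1.** *Fix $r$. Choose $n^{o(1)}$ roots independently of the labels and edges, and let $T$ be the set of nodes at distance less than $r$ from them.*

1. *The radius-$r$ balls, with labels and types, are within total variation $o(1)$ of independent broadcast trees. W.h.p. they are disjoint trees with at most $2\Delta$ children per node.*
2. *W.h.p., the law of $y_T$ given the edges and the other labels has density uniformly $1+o(1)$ relative to the Ising measure on these trees with depth $r$ pinned.*

*Proof.* (1) Explore breadth-first. W.h.p. only $n^{o(1)}$ nodes are visited and no exploration edge closes a cycle or joins two balls. At each step, the binomial counts by label and type are within total variation $n^{-1/2+o(1)}$ of their Poisson counterparts. A given node has more than $2\Delta$ children with probability $e^{-\Omega(\Delta)}$. We apply the lemma only with $O(\Delta^2)$ roots, for which a union bound gives the bound on children. For larger root sets that bound should be omitted from the statement.

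(2) An edge contributes the factor $1+\lambda y_iy_j$. A non-edge contributes a factor proportional to $\exp(-\lambda'y_iy_j)$, where $\lambda'=\operatorname{artanh}(\Delta\lambda/(n-\Delta))=n^{-1+o(1)}$. W.h.p. $|\sum_{j\notin T}y_j|\le n^{1/2+o(1)}$. The sum of $y_iy_j$ over non-edges meeting $T$ is then at most $n^{1/2+o(1)}$ in absolute value, uniformly in $y_T$. ∎

**Lemma A.2.** *Let the children of a node with label $+1$ send independent copies of $\psi\in[-1,1]$, with $\mathbb E\psi=(M_1+o(1))\lambda$ and $\mathbb E\psi^2\to M_2$. Then both $\sum\lambda\psi$ and $\sum\operatorname{artanh}(\lambda\psi)$ converge in law to $\mathcal N(\nu M_1,\nu M_2)$.*

*Proof.* The first sum is compound Poisson with vanishing jumps and with the stated limiting mean and variance. The second differs from it by $O(\Delta\lambda^3)=o(1)$ in mean absolute value. ∎

This lemma gives the state evolution. Suppose that the incoming sums at some depth satisfy $y_vH_v\Rightarrow\mathcal N(q,q)$, and that $z_v=sy_v+Z_v$ with $s\to\sqrt b$. By sign symmetry, $\mathbb E[m_v\mid y_{\mathrm{parent}}=1]=\lambda\mathbb E[y_vm_v]$. Both $\mathbb E[y_vm_v]$ and $\mathbb Em_v^2$ tend to $F_1(q)/\nu$, or to $F_0(q)/\nu$ if unverified features are dropped. So the incoming sums one level up have parameter $F_1(q)$ or $F_0(q)$.

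We also use the contraction bound
$$0\le\frac{d}{dH}\operatorname{artanh}(\lambda\tanh H)\le\lambda.\tag{3}$$

**Lemma A.3.** *Put $m_H(z)=\tanh(H+sz)$. Then $|\psi_H|\le1$, $\psi_{-H}(-z)=-\psi_H(z)$ almost everywhere, $\int g_H\psi_H\rho_H=D_\theta(H)$, and*
$$0\le\int_{-\infty}^z(\psi_H-m_H)\rho_H\le\theta\rho_H(z).\tag{4}$$
*Moreover, $\psi_H$ converges almost everywhere when $(H,s,\theta)$ converges.*

*Proof.* Since $\rho_H'/\rho_H=sm_H-z$, we have $g_H=m_H+\theta\rho'_H/\rho_H$. Use the coordinate $x=\int_{-\infty}^z\rho_H\in[0,1]$. The function $J(x)=\int_{-\infty}^zm_H\rho_H$ is convex with slopes in $[-1,1]$. The primitive of $g_H$ is $J+\theta\rho_H$.

The isotonic projection is the derivative of the greatest convex minorant $\Psi$ of this primitive (Barlow et al., 1972). Thus $J\le\Psi\le J+\theta\rho_H$, which is (4). The functions $\Psi$ and $J$ agree at both endpoints, so the slopes of $\Psi$ also lie in $[-1,1]$.

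Symmetry follows from uniqueness of the projection. The integral identity holds for every projection onto a convex cone. Finally, $\Psi$ depends continuously on the parameters in the supremum norm, and derivatives of convergent convex functions converge almost everywhere. ∎

## B Certificates and Achievability

**Proof of Proposition 3.1.** (1) The logit is nondecreasing in every unverified $z_i$. These coordinates range independently over intervals of radius $\delta\|\mathbf u\|_{p^*}$.

(2) For $r=1$ the messages do not depend on the edges. Each flip at $t$ adds or removes one term of size at most $\lambda\tau$.

(3) Unroll the clean and poisoned computations into trees of non-backtracking walks. They share the walks that avoid flipped pairs. Changes at the root cost at most $k\lambda\tau$. At the end of a shared walk of length $j\ge1$, each incident flip adds or removes a term of size at most $\operatorname{artanh}\lambda$. By (3), this changes $L_t$ by at most $\lambda^j\operatorname{artanh}\lambda$. Sum over the walks to the at most $2k$ endpoints. ∎

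**Achievability in Theorem 4.1.** The signed features are independent of the labels and edges. For $\alpha>0$, their average over $W$ has squared norm tending to $a^2+1/\alpha$ and inner product with $\boldsymbol\mu$ tending to $a^2$. Hence unlabeled nodes have $z_i=s'y_i+Z_i$, where $s'=\langle\mathbf u,\boldsymbol\mu\rangle\to\sqrt b$ in probability. The vector $\mathbf u$ is uniform on the sphere, so w.h.p.
$$\delta\|\mathbf u\|_{p^*}\le2\omega\varepsilon,\qquad \|\mathbf u\|_p\le2\omega\delta/\varepsilon.\tag{5}$$
Below we first fix $r$ and then let $r\to\infty$. A diagonal argument gives a single sequence of networks.

(a) By Lemmas A.1 and A.2, $y_tL_t\Rightarrow\mathcal N(Q_r,Q_r)$ with $Q_r=b+F_1^\ell(F_0^{r-\ell}(0))$. By (3) and (5), an attack changes $L_t$ by at most
$$2\sqrt b\,\omega\varepsilon\sum_{j=0}^\ell(2\Delta\lambda)^j=O(\omega\varepsilon/\lambda^\ell)=o(1).$$
The certified accuracy therefore tends to $\Phi(\sqrt{Q_r})$, and $Q_r\to b+q_\ell$. For $\ell=\infty$, use horizon $r$.

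(b) Use horizon $0$ and $w=(\sqrt b-\varepsilon_0)_+$. Only $z_t$ can be attacked. The worst-case value of $y_twz_t$ tends to $\mathcal N(w^2,w^2)$, independently of the messages.

(c) Use the isotonic readout, and condition on $y_t=1$. The worst attack lowers all unverified $z_j$ by $\varepsilon$. Its effect on $wz_t$ vanishes. Consider an unverified unlabeled neighbor, and let $\mathbb E_0$ denote expectation when its label $y$ is uniform. A Gaussian change of measure gives
$$\mathbb E\psi_H(z-\varepsilon)=\mathbb E_0\big[(1+\lambda y)e^{-\varepsilon Z-\varepsilon^2/2}\psi_H(z)\big]=\lambda\,\mathbb E_0[(y-\theta Z)\psi_H(z)]+o(\lambda),$$
because $\mathbb E_0\psi_H(z)=0$. In the limit, $\mathbb E_0[y-\theta Z\mid H,z]=g_H(z)$. By Lemma A.3, this neighbor has $M_1=M_2=\mathbb ED_\theta(H)$. Lemma A.2 now gives the stated $Q$.

**Achievability in Theorem 4.2.** If $\tau=0$, ignore the graph. Otherwise $\theta=\mathbb E(M-\tau)_+$ is finite. Use the clipped readout, with $r=1$ for a local budget and $r\to\infty$ for a global one.

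W.h.p. $\Omega\le\lambda$, so both bounds in Proposition 3.1 tend to $\nu\tau\theta$. Put $\bar M=\min\{M,\tau\}$. By Lemma A.2, $y_tL_t$ minus this bound tends to a Gaussian with variance $a^2+\nu\mathbb E\bar M^2$ and mean
$$a^2+\nu\mathbb E[M\bar M]-\nu\tau\,\mathbb E(M-\tau)_+=a^2+\nu\mathbb E\bar M^2.$$
Its probability of being positive is the claimed limit. ∎

## C Proof of Lemma 4.4

**Moving One Feature.** Let $z(H)$ be a fixed quantile of $\rho_H$. Put $x=(1+\tanh H)/2$, and let $\varphi$ be the standard normal density. Implicit differentiation gives
$$\frac{dz}{dH}=\frac{2x(1-x)\,[\Phi(z+s)-\Phi(z-s)]}{x\varphi(z-s)+(1-x)\varphi(z+s)}.$$
The bracket is at most $2s\varphi(z)\cosh(sz)$. The denominator is at least $2x(1-x)e^{-s^2/2}\varphi(z)\cosh(sz)$. Thus every quantile is $K$-Lipschitz in $H$, with $K=2\bar se^{\bar s^2/2}$.

**Moving All Features.** Order $E$ arbitrarily. Conditioning on the preceding features adds the external fields $sz_w$ under $P$ and $sz'_w$ under $P'$. The next feature then has density $\rho_{H_v}$ or $\rho_{H'_v}$, where $H_v,H'_v$ are the conditional fields of $y_v$. Couple these two laws by quantiles.

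Change the external fields one at a time. By (3), a change at $w$ reaches $v$ with a factor of at most $\lambda^{\mathrm{dist}(v,w)}$. Changing the root's field changes its outgoing message by at most $2\operatorname{artanh}\lambda\le3\lambda$. Hence
$$|z_v-z'_v|\le K\Big(3\lambda^{|v|}+A_0\sum_w\lambda^{\mathrm{dist}(v,w)+|w|}+\bar s\sum_{w\prec v}\lambda^{\mathrm{dist}(v,w)}|z_w-z'_w|\Big).$$
Put $e_v=|z_v-z'_v|/\lambda^{|v|}$. We have $\mathrm{dist}(v,w)+|w|-|v|=2(|w|-|v\wedge w|)$. Also, every node $o$ satisfies
$$\sum_{w\in T_o}\lambda^{2(|w|-|o|)}\le\Lambda:=\sum_{j=0}^r(2\bar\nu)^j.$$
With $A=K(3+A_0(r+1)\Lambda)$ and $B=K\bar s$, we obtain
$$e_v\le A+B\sum_{o:\,v\in T_o}\ \sum_{w\in T_o,\ w\prec v}\lambda^{2(|w|-|o|)}e_w.\tag{6}$$

**Bounding the Feedback.** We claim that, on any tree of height at most $h$ satisfying the bound with $\Lambda$, any ordered family of nonnegative numbers satisfying (6) obeys $e_v\le A\Gamma_h$. Here
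$$\Gamma_0=1,\qquad \Gamma_h=\Gamma_{h-1}\exp(B\Lambda\Gamma_{h-1}).$$
For $h=0$ the sum in (6) is empty.

For $h\ge1$, let $S_v=\sum_{w\prec v}\lambda^{2|w|}e_w$ be the term belonging to the root. It is nondecreasing along the order. Fix a non-root node $v$, and consider the subtree at the child of the root that contains $v$. In that subtree, the nodes $w\preceq v$ satisfy (6) with $A+BS_v$ in place of $A$. The induction hypothesis gives
$$e_v\le\Gamma_{h-1}(A+BS_v).$$
This also holds if $v$ is the root. The weights in $S_v$ sum to at most $\Lambda$, so the discrete Gronwall inequality gives $e_v\le A\Gamma_h$. Take $C=A\Gamma_r$. ∎

## D Converse of Theorem 4.1

We use the following principle. Suppose a randomized attack respects the budget w.h.p., and the poisoned instance is conditionally independent of $y_t$ given a statistic $R$. Then $\mathrm{Acc}^*$ is at most the Bayes accuracy from $R$, plus $o(1)$. This remains true if the attack is analyzed in a model within total variation $o(1)$ of the true one.

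Set $\ell=0$ in case (b) and $\ell=1$ in case (c). Fix $r$, with $r>\ell+1$ if $\ell$ is finite. Let $T$ be the nodes at distance less than $r$ from $t$. In every case, $\varepsilon\ge d^{-1/2+\eta}$ for some $\eta>0$ and all large $n$.

**Step 1: The Training Data.** If $\alpha=\infty$, reveal $\bar{\boldsymbol\mu}=\boldsymbol\mu$ and leave the nodes outside $T$ unchanged.

Otherwise, $W$ contains all verified nodes. Given the labels, edges and features on $W$,
$$\boldsymbol\mu\sim\mathcal N(\bar{\boldsymbol\mu},\mathbf I/c),\qquad c=d/a^2+|W|,\qquad \bar{\boldsymbol\mu}=\frac1c\sum_{i\in W}y_i\mathbf x_i.$$
Put $N=|T\setminus W|$ and $\mathbf v=(c+N)^{-1}\sum_{j\in T\setminus W}y_j\mathbf x_j$. Conditioning also on the features in $T$ gives
$$\tilde{\boldsymbol\mu}:=\boldsymbol\mu-\mathbf v\sim\mathcal N\Big(\frac{c\,\bar{\boldsymbol\mu}}{c+N},\frac{\mathbf I}{c+N}\Big).$$
This law does not depend on the labels or features in $T\setminus W$.

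For every $i\notin T\cup W$, the adversary replaces $\mathbf x_i$ by $\mathbf x_i-y_i\mathbf v=y_i\tilde{\boldsymbol\mu}+\boldsymbol\xi_i$. W.h.p. all feature entries are $O(\sqrt{\log n})$, so
$$\|\mathbf v\|_p\le n^{o(1)}d^{1/p-1}\le\delta.$$

Given the labels, edges and features on $W$, each of the $d$ feature coordinates on $T\setminus W$ is Gaussian with covariance $\mathbf I+\mathbf y\mathbf y^\top/c$. Replacing this covariance by $\mathbf I$ costs a total relative entropy of
$$\frac d2\Big(\frac Nc-\log\Big(1+\frac Nc\Big)\Big)\le\frac{a^4N^2}{4d}=o(1).$$

**Step 2: Reduction to a Tree.** Reveal the edges, $\bar{\boldsymbol\mu}$, the features on $W$, and the labels and poisoned features outside $T$. By Step 1, Pinsker's inequality and Lemma A.1, we may work in the following model. The labels in $T$ follow the tree Ising measure, with labeled nodes and depth $r$ pinned. The features on $T\setminus W$ are independently $y_j\bar{\boldsymbol\mu}+\mathcal N(0,\mathbf I)$.

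The vector $\bar{\boldsymbol\mu}$ is an isotropic Gaussian independent of the labels and edges. Its norm $s$ tends to $\sqrt b$ in probability, since for finite $\alpha$ we have $\mathbb Es^2=a^2-d/c\to b$. If $s=0$, the features are uninformative and we go to Step 5.

Otherwise put $\bar{\mathbf u}=\bar{\boldsymbol\mu}/s$, which satisfies (5). Only the projections $z_j=\langle\bar{\mathbf u},\mathbf x_j\rangle$ of unlabeled nodes are informative. All remaining shifts are along $\bar{\mathbf u}$.

**Step 3: Inside the Horizon.** In case (a), change nothing. In case (b), replace $z_t$ by $z_t-y_t\min\{\varepsilon,s\}$.

In case (c), fix $0<\theta'<\theta$ and define $\psi_H$ using $s$ and $\theta'$. For an unverified unlabeled neighbor $j$, let $H$ be the field from the pinned labels and verified features in its subtree. Given these data and $y_t$, the density of $z_j$ is the first expression below. Move it by quantiles to the second:
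$$\frac{(1+\lambda y_tm_H)\rho_H}{1+\lambda y_t\tanh H}\quad\longrightarrow\quad\frac{(1+\lambda y_t\psi_H)\rho_H}{1+\lambda y_t\tanh H}.\tag{7}$$
By Lemma A.3, the second expression is a density.

Omit the common denominator. By (4), the distribution functions at $z$ differ by at most $\lambda\theta'\rho_H(z)$. Since $|\rho'_H/\rho_H|\le|z|+s$, the second law gives each of $[z-\varepsilon,z]$ and $[z,z+\varepsilon]$ mass $(1+o(1))\lambda\theta\rho_H(z)$, uniformly for $|z|\le\log\Delta$. W.h.p. all neighbors lie in this range. Every shift is then at most $\varepsilon$.

**Step 4: Beyond the Horizon.** Let $R$ consist of the data revealed in Step 2, the given labels, the verified $z_v$, and the unverified $z_v$ at depths at most $\ell$ after Step 3. Let $E$ be the remaining unverified unlabeled nodes of $T$.

Let $P$ be the conditional law of the labels given $y_t$ and the clean version of $R$. Let $P'$ be the Ising measure with the pins and external fields specified by $R$, but with external field zero at the root. Their non-root fields agree, except in case (c), where they differ by $O(\lambda)$ at depth $1$.

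Apply the coupling of Lemma 4.4. Every shift is $O(\lambda^{\ell+1})\ll\varepsilon/\omega$, which is admissible by (5). The poisoned features on $E$ have their $P'$-law, which depends only on $R$. Hence the entire poisoned instance is conditionally independent of $y_t$ given $R$.

**Step 5: The Remaining Accuracy.** The field of $y_t$ given $R$ is computed by belief propagation. Pinning depth $r$ starts the state evolution at $q=\nu$.

In case (a), $y_t$ times this field tends to $\mathcal N(Q'_r,Q'_r)$, where
$$Q'_r=b+F_1^\ell\big(F_0^{r-1-\ell}(\nu)\big),$$
or $Q'_r=b+F_1^{r-1}(\nu)$ if $\ell=\infty$.

In case (b), the target's contribution $b$ becomes $(\sqrt b-\varepsilon_0)_+^2$.

In case (c), equation (7) shows that the retained data of an attacked neighbor have density $1+\lambda y_t\psi_H$ relative to their sign-symmetric law. This neighbor contributes $\operatorname{artanh}(\lambda\psi_H)$, with $M_1=M_2=\mathbb ED_{\theta'}(H)$ in Lemma A.2.

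A variable with law $\mathcal N(Q,Q)$ is positive with probability $\Phi(\sqrt Q)$. Letting $r\to\infty$ and $\theta'\uparrow\theta$ finishes the proof. ∎

## E Converse of Theorem 4.2

Generate the edges at $t$ in two stages. Each other node becomes a *candidate* independently with probability $\Delta^2/n$. A candidate $j$ is then joined to $t$ with probability $(1+\lambda y_ty_j)/\Delta$. Let $A_j$ indicate this edge. W.h.p. the candidate set $\mathcal C$ has size $(1+o(1))\Delta^2$. Reveal $\mathcal C$, $\boldsymbol\mu$, all features and the given labels.

**Step 1: Global Budget.** Also reveal the graph without $t$, and the labels at distance at least $r$ from $\mathcal C$ in that graph. By Lemma A.1, we may treat the candidates' balls as independent broadcast trees and their labels as conditionally independent. Let $m_j$ be the conditional mean of $y_j$. By Lemma A.2, the law of $|m_j|$, averaged over types, tends to that of $M$ as first $n\to\infty$ and then $r\to\infty$.

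**Step 1: Local Budget.** Instead reveal the labels and edges on $O=[n]\setminus(\mathcal C\cup\{t\})$. The candidate labels are conditionally independent. Their means are $m_j=y_j$ for labeled nodes and $m_j=\tanh\langle\boldsymbol\mu,\mathbf x_j\rangle$ otherwise. Again the limiting law of $|m_j|$ is that of $M$.

Up to total variation $o(1)$, there are no edges inside $\mathcal C$, and the numbers of neighbors of $j$ in the two classes of $O$ are independently $\mathrm{Poi}(\Delta(1\pm\lambda y_j)/2)$. Their sum $D$ is independent of $y_j$, and we reveal it. W.h.p. $D\in[\Delta/2,2\Delta]$ for every candidate. Given $D$ and $y_j=\pm1$, the number $B_j$ of positive neighbors has law $\mathrm{Bin}(D,(1\pm\lambda)/2)$. Denote its mass function by $\beta_\pm$ and its distribution function by $G_\pm$. For $x\in[0,1]$, let $\beta_x$ and $G_x$ be the mixtures with weight $x$ on $+$.

Put $x=(1+m_j)/2$. Conditioning on $(y_t,A_j)$ multiplies the law of $y_j$ by a factor proportional to $1+\lambda_jy_j$, where $|\lambda_j|\le\lambda$. It therefore changes $x$ to some $x'$ with
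$$|x'-x|\le4\lambda x(1-x).$$
The adversary moves $B_j$ by quantiles from $G_{x'}$ to $G_x$. We show that it moves by at most a constant.

Let $\bar\nu=\nu+1$, let $\beta_{D,u}$ be the mass function of $\mathrm{Bin}(D,u)$, and suppose $|i-D/2|\le2D^{2/3}$. Differentiating the binomial distribution function gives
$$G_-(i)-G_+(i)=D\int_{(1-\lambda)/2}^{(1+\lambda)/2}\beta_{D-1,u}(i)\,du.$$
For large $n$, the integrand is at most $2\beta_{D,u}(i)$. For $|v|\le\lambda$,
$$\beta_{D,(1+v)/2}(i)=\beta_{D,1/2}(i)\,(1-v^2)^{D/2}e^{(2i-D)\operatorname{artanh}v}\le e^{2\bar\nu}\big(\beta_+(i)+\beta_-(i)\big).$$
Since $x(1-x)(\beta_++\beta_-)\le\beta_x$, these bounds give
$$|G_{x'}(i)-G_x(i)|\le16\bar\nu e^{2\bar\nu}\beta_x(i).$$

In this range, the ratio of consecutive values of $\beta_x$ is uniformly $1+o(1)$. With $K=\lceil32\bar\nu e^{2\bar\nu}\rceil$, we conclude that
$$G_x(i-K)\le G_{x'}(i)\le G_x(i+K).$$
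W.h.p. every candidate satisfies $|B_j-D/2|\le D^{2/3}$. All quantile shifts are then at most $K$.

Implement each shift by deleting uniformly chosen neighbors from one class and adding uniformly chosen non-neighbors from the other. Given the new counts, the neighbor sets remain uniform. Thus the poisoned edges between $\mathcal C$ and $O$ are conditionally independent of $y_t$ and all $A_j$.

Each candidate receives at most $2K$ flips. There are $n^{o(1)}$ flips, whose endpoints in $O$ are uniform within their classes. W.h.p. no node of $O$ receives more than one. We set $k_0=2K+1$, leaving one flip per candidate for the next step.

**Step 2: The Target's Edges, for Either Budget.** If $\theta=0$, put $\tau'=1$. Otherwise choose $\tau'\in(\tau,1)$, so that $\mathbb E(M-\tau')_+<\theta$. Let $\psi_j$ be $m_j$ clipped to $[-\tau',\tau']$.

Given the revealed data and $y_t$, the $A_j$ are independent with means $(1+\lambda y_tm_j)/\Delta$. Couple them maximally and independently to indicators $\tilde A_j$ with means $(1+\lambda y_t\psi_j)/\Delta$. A flip occurs with probability $\lambda(|m_j|-\tau')_+/\Delta$.

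If $\theta=0$, there are no flips. Otherwise, since $\Delta\lambda\to\infty$, the number of flips divided by $\Delta\lambda$ concentrates around the average of $(|m_j|-\tau')_+$. It is below $k/(\Delta\lambda)$ w.h.p., provided $r$ is large in the global case.

**Step 3: The Remaining Accuracy.** Given the revealed data and the poisoned graph, the field of $y_t$ is
$$\langle\boldsymbol\mu,\mathbf x_t\rangle+\sum_{j\in\mathcal C}\Big[\tilde A_j\operatorname{artanh}(\lambda\psi_j)-(1-\tilde A_j)\operatorname{artanh}\frac{\lambda\psi_j}{\Delta-1}\Big].$$
Condition on $y_t=1$, $\boldsymbol\mu$ and $\mathcal C$. The summands are independent and uniformly $O(\lambda)$. Each $\psi_j$ is symmetric, so the mean and the second moment of its summand are both $(1+o(1))\lambda^2\mathbb E\psi_j^2/\Delta$.

By Lindeberg's theorem, and after $r\to\infty$ in the global case, the field tends to $\mathcal N(Q,Q)$ with $Q=a^2+\nu\mathbb E\min\{M,\tau'\}^2$. The principle stated in App. D gives $\limsup\mathrm{Acc}^*\le\Phi(\sqrt Q)$. Letting $\tau'\downarrow\tau$ completes the proof. ∎
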